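# Adversarial robustness for arbitrary latent models: The effective dimension is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In certain parametric models, a small latent dimension is known to remove the tradeoff between standard and robust accuracy. We study what remains when the latent dimension, the form of the generator and the labels are all unrestricted. The features are $x=G(z)\in\mathbb R^d$, where $z$ is a standard Gaussian vector and each coordinate of $G$ is Lipschitz. The adversary is bounded in $\ell_\infty$. We prove that the robust classifiers of every such model have metric entropy polylogarithmic in $d$, as if the latent dimension were $\log d$. Consequently, for any fixed tolerance in risk and radius, the best tradeoff over all classifiers can be learned from $\mathrm{polylog}(d)$ labeled and $\exp(O(\log^3 d))$ unlabeled examples, with no knowledge of the generator. Lower bounds show that both growth rates are of the right type. For one-layer generators we also prove that low-dimensional structure is necessary for the boundary risk to vanish.

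## 1 Introduction

Classifiers trained to resist adversarial perturbations tend to lose accuracy on clean inputs, and they need more data than ordinary classifiers. Both effects occur in simple Gaussian examples (Tsipras et al., 2019; Schmidt et al., 2018). A natural hope is that the latent structure of real data weakens them.

Javanmard and Mehrabi (2021) confirmed this for the tradeoff between the two accuracies. Their features are $x=\varphi(Wz)\in\mathbb R^d$ with $z\in\mathbb R^k$, and their labels follow a Gaussian mixture or a generalized linear model. They show that the Bayes classifier is asymptotically optimal against $\ell_p$ attacks of radius $\varepsilon$ whenever $\varepsilon d^{1/2-1/p}/\sigma_{\min}(W)\to0$. For linear generators, they also obtain a vanishing boundary risk without knowing $W$.

That theory needs one layer, a linear decision rule in the latent space, and a small latent dimension. For $\ell_\infty$ attacks and unit rows of $W$, the condition forces $\varepsilon\sqrt k\to0$. Generators used in practice are deep and have many latent variables, and labels follow no known formula. In that generality, the usual nonparametric bounds are exponential in the dimension. This leads to the following question.

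> (∗) *Suppose we only know that the features come from some smooth generator. Can the best tradeoff between standard and robust accuracy be learned without a curse of dimensionality?*

We show that it can, for $\ell_\infty$ attacks. A small latent dimension does not have to be assumed, because the requirement of robustness imposes one.

### 1.1 Summary of contributions

- For any generator and attack norm we define an effective dimension $\kappa$, and bound the metric entropy of robust classifiers by a power of $\kappa$ (Theorem 3.1). For $\ell_\infty$ attacks, $\kappa\le 8\log d$ whatever the latent dimension.
- If the law of the features is known, $\mathrm{polylog}(d)$ labels suffice to approach any optimal weighted combination of the two risks (Theorem 3.2). The labels are arbitrary, and the comparison is with all classifiers.
- If that law is unknown, $\exp(O(\log^3d))$ unlabeled examples can replace it (Theorem 3.3).
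- The exponent of $\log d$ in the label bound has the optimal dependence on the radius. Without knowledge of the generator, $\exp(\Omega(\log^2d/\log\log d))$ examples are necessary (Proposition 3.4).
- For one-layer generators we prove a converse to the message of Javanmard and Mehrabi. Any $\ell_\infty$-robust accuracy is nearly matched by the standard accuracy of a rule that reads $\mathrm{polylog}(d)$ coordinates (Theorem 3.5).

These results concern sample sizes, and the learners are not computationally efficient. The radius and tolerances are fixed relative to the Lipschitz constant of one coordinate, while $d$ grows.

### 1.2 Related work

Dobriban et al. (2020) derive optimal robust classifiers for Gaussian mixtures. Fawzi et al. (2018) use Gaussian isoperimetry to limit the robustness of all classifiers under a smooth generator. For balanced classes, their bound excludes radii much larger than the Lipschitz constant, so we work at the largest meaningful scale.

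Among nonparametric results, Jog (2020) estimates the optimal robust risk with bounds exponential in the dimension. Lange, Marcussen and Vasilyan (2026) learn general robust classifiers under Gaussian data in time polynomial in $d$ for fixed parameters. The closest work to Theorem 3.1 is Bizeul and Klartag (2025). They show that Euclidean Lipschitz functions on $k$-dimensional Gaussian space have entropy $k^{\Theta(1/\delta^2)}$ at a fixed small scale $\delta$. Applied in latent space, this gives a label bound polynomial in $k$ when the generator is known. We replace $k$ by $\log d$ and remove the need to know the generator.

Carmon et al. (2019) and Attias et al. (2022) prove that unlabeled data helps robust learning, for a Gaussian model and for prescribed hypothesis classes respectively. We follow Ashtiani et al. (2023) in allowing a tolerance in the radius.

Several ingredients come from earlier work. Eldan (2018) measures a function by the Gaussian width of its gradients, and Da Prato et al. (1992) derive compactness from a constraint on gradients. In our setting the set of allowed gradients changes arbitrarily from point to point. Compressing a tensor one index at a time resembles modewise embeddings (Iwen et al., 2021) and grid arguments for product measures (Holzman et al., 2026). The change of latent variable in Lemma A.3 is from Ghazi et al. (2018). Learning from a finite net is due to Benedek and Itai (1991), and minimum distance estimation on a net to Yatracos (1985). Theorem 3.5 is an analogue, for arbitrarily correlated coordinates, of the junta theorems of Friedgut (1998) and Austin (2016).

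## 2 Problem Formulation

**Notations.** We write $|v|$ for the Euclidean norm, $\|T\|_F$ for the Frobenius norm of a tensor, and $\gamma$ for the standard Gaussian measure. The letter $g$ denotes a standard Gaussian vector independent of everything else. Constants $c,C$ are positive and may change between lines. They are universal unless a dependence is indicated. Throughout, $d\ge3$ and $\operatorname{sign}(0)=1$.

### 2.1 Adversarial setting

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ be random, and let $\mu$ be the law of $x$. For a Borel classifier $h$, the standard and adversarial risks are
$$\mathsf{SR}(h)=\mathbb P(h(x)\ne y),\qquad \mathsf{AR}_\varepsilon(h)=\mathbb P\big(\exists x':\ \|x'-x\|\le\varepsilon,\ h(x')\ne y\big).$$
The attack norm is $\ell_\infty$ unless stated otherwise. The *boundary risk* is $\mathsf{AR}_\varepsilon(h)-\mathsf{SR}(h)$. We write $\mathsf{SR}^*$ and $\mathsf{AR}^*_\varepsilon$ for the infima over all classifiers.

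For $b>0$, let $f_{h,b}$ be the signed distance
$$\operatorname{dist}(x,\{h=-1\})-\operatorname{dist}(x,\{h=1\}),$$
clipped to $[-b,b]$. It is 1-Lipschitz in the attack norm, because any segment joining the two regions meets their common boundary. For $r\le b$,
$$\mathbb P\big(yf_{h,b}(x)<r\big)\le \mathsf{AR}_r(h).\tag{1}$$
Conversely, every 1-Lipschitz $f$ satisfies
$$\mathsf{AR}_r(\operatorname{sign}f)\le\mathbb P(yf(x)\le r).\tag{2}$$

### 2.2 Data generative model

We say that $(x,y)$ follows a **smooth latent model** if
$$x=G(z),\qquad z\sim \mathsf N(0,I_k),\qquad |G_i(z)-G_i(z')|\le|z-z'|\quad(1\le i\le d),$$
and $|\mathbb E x_i|\le d$ for all $i$. The last condition only fixes the location of the data. The dimension $k$ and the conditional law of $y$ are arbitrary, and $G$ need not be injective. We call the coordinates of $x$ *pixels*.

Examples include $\varphi(Wz)$ with unit rows and 1-Lipschitz $\varphi$, and networks of any depth with 1-Lipschitz outputs. By the contraction theorem of Caffarelli (2000), they also include all centered densities $e^{-V}$ with $\nabla^2V\succeq I$.

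### 2.3 Background on Gaussian analysis

Let $\Pi_j$ be the projection of $L^2(\gamma)$ onto Hermite polynomials of degree $j$. The operator $U_\rho F(z)=\mathbb E F(\rho z+\sqrt{1-\rho^2}\,g)$ equals $\sum_j\rho^j\Pi_j$. We use three standard facts. For the first two, see O'Donnell (2014, Chapter 11).

**(G1)** For Lipschitz $F$, we have $\sum_j j\|\Pi_jF\|_2^2=\mathbb E|\nabla F|^2$. Hence
$$\|F-\Pi_{\le J}F\|_2^2\le \mathbb E|\nabla F|^2/(J+1),$$
which for $J=0$ is the Poincaré inequality. The symmetric tensor $T_j(F)=\mathbb E\nabla^jF$, defined by Gaussian integration by parts, satisfies $\|T_j(F)\|_F^2=j!\,\|\Pi_jF\|_2^2$.

**(G2)** A polynomial $P$ of degree at most $j$ satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$. Also, $\langle 1_A,U_\rho1_A\rangle\le\gamma(A)^{2/(1+|\rho|)}$ for every Borel set $A$.

**(G3)** If $\Gamma\in\mathbb R^{m\times k}$ has independent $\mathsf N(0,1/m)$ entries and $S\subset\mathbb R^k$ is finite, then
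$$\mathbb E\max_{v\in S}\big(|\Gamma v|-|v|\big)^2\le \frac Cm\,\mathbb E\max_{v\in S}\langle v,g\rangle^2 .$$
The first-moment form is Theorem 9.1.1 of Vershynin (2018). The second-moment form follows because the Poincaré inequality bounds the variance of $\max_{v\in S}\big||\Gamma v|-|v|\big|$ by $\max_{v\in S}|v|^2/m$.

## 3 Main results

### 3.1 The effective dimension of a latent model

By (1) and (2), counting robust classifiers amounts to counting Lipschitz functions. Our main theorem does this for every norm and every Lipschitz generator.

**Theorem 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $G:\mathbb R^k\to\mathbb R^d$ satisfy $\|G(z)-G(z')\|\le|z-z'|$. Let $x=G(z)$ with $z\sim\mathsf N(0,I_k)$, and define*
$$\kappa=1+\mathbb E\,\|DG(z)\,g\|^2,$$
*where $DG$ is the Jacobian. Suppose that $f_1,\dots,f_M$ are 1-Lipschitz for $\|\cdot\|$ and that $\operatorname{Var}(f_a(x)-f_b(x))>\delta^2$ for all $a\neq b$. Then*
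$$\log M\le C_\delta\,\kappa^{4/\delta^2},$$
*where $C_\delta$ depends only on $\delta>0$. For a smooth latent model and the $\ell_\infty$ norm, $\kappa\le8\log d$.*

The proof is given in Section A.1.

The quantity $\kappa$ measures how far a random latent displacement moves the features in the attack norm. It is always at most $k+1$. For $\ell_\infty$, the squared displacement is a maximum of $d$ squared Gaussian variables of variance at most one. This explains the logarithm.

### 3.2 Learning the optimal tradeoff from few labels

Fix a radius $\varepsilon\ge0$, tolerances $\eta>0$ and $\alpha\in(0,1)$, and a weight $\lambda\in[0,1]$. We seek a classifier $\widehat h$ with
$$(1-\lambda)\mathsf{SR}(\widehat h)+\lambda\mathsf{AR}_\varepsilon(\widehat h)\le\inf_h\Big[(1-\lambda)\mathsf{AR}_\eta(h)+\lambda\mathsf{AR}_{\varepsilon+\eta}(h)\Big]+\alpha .\tag{3}$$
The infimum runs over all classifiers, and both radii of the competitor are enlarged by $\eta$.

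**Theorem 3.2.** *There is a learner with the following property. For every smooth latent model, given the law $\mu$ of the features and*
$$n\ge C_{\varepsilon,\eta,\alpha}\,(\log d)^{32/(\alpha\eta^2)}$$
*independent labeled examples, its output satisfies (3) with probability at least $0.95$.*

We refer to Section A.2 for the proof.

**Example.** Suppose the Bayes classifier has boundary risk at most $\beta$ at radius $2\varepsilon>0$. This is the kind of conclusion that Javanmard and Mehrabi establish. Taking $\lambda=1$ and $\eta=\varepsilon$ gives
$$\mathsf{SR}(\widehat h)\le\mathsf{AR}_\varepsilon(\widehat h)\le\mathsf{SR}^*+\beta+\alpha .$$
So whenever the tradeoff vanishes in their sense, polylogarithmically many labels yield a classifier that is nearly optimal for both risks.

### 3.3 Does the learner need to know the generator?

The next result removes all prior knowledge of $G$, $k$ and $\mu$.

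**Theorem 3.3.** *There is a learner, depending only on $d,\varepsilon,\eta,\alpha,\lambda$, with the following property. For every smooth latent model, given independent samples of*
$$n\ge C_{\varepsilon,\eta,\alpha}(\log d)^{32/(\alpha\eta^2)}\ \text{ labeled}\qquad\text{and}\qquad N\ge\exp\big(C_{\varepsilon,\eta,\alpha}\log^3d\big)\ \text{ unlabeled}$$
*examples, its output satisfies (3) with probability at least $0.9$.*

The proof is given in Section A.3. The following proposition shows that both sample sizes have the right type of growth.

**Proposition 3.4.** *There is a universal $c>0$ for which the following statements hold.*

*(a) Fix $0<\varepsilon\le1/800$ and let $d$ be sufficiently large. There is a linear generator such that every learner using at most $(\log d)^{c/\varepsilon^2}$ labeled examples has, on some smooth latent model with this generator,*
$$\mathbb E\,\mathsf{SR}(\widehat h)\ge \mathsf{AR}^*_{2\varepsilon}+0.3 .$$
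*This holds even if the learner knows the generator.*

*(b) Let $d$ be sufficiently large. Every learner that sees only $\exp(c\log^2d/\log\log d)$ examples, even if all are labeled, has on some smooth latent model*
$$\mathbb E\,\mathsf{SR}(\widehat h)\ge\mathsf{AR}^*_{1/50}+0.3 .$$

We refer to Section A.4 for the proof. For $\eta=\varepsilon$ and a fixed small $\alpha$, the worst-case number of labels is therefore $(\log d)^{\Theta(1/\varepsilon^2)}$. Part (b) shows that unlabeled data reduces the number of labels from superpolynomial to polylogarithmic in $d$.

### 3.4 Low-dimensional structure is necessary in the one-layer model

For one-layer generators, the low-dimensional structure can be located among the pixels.

**Theorem 3.5.** *Consider $\ell_p$ attacks with $2\le p\le\infty$. Let $x=\varphi(Wz)$ with $z\sim\mathsf N(0,I_k)$, where $\varphi$ is strictly increasing and 1-Lipschitz, and $\|Wv\|_p\le|v|$ for all $v$. Let the labels be arbitrary. Fix $\varepsilon,\alpha\in(0,1]$ and a finite $q\in[2,p]$, and put $J=\lceil2/(\alpha\varepsilon^2)\rceil$.*

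*For every classifier $h$ there is a classifier $h'$, depending on at most $\lceil J\,d^{2/q}(q-1)^{J-1}\rceil$ pixels, such that*
$$\mathsf{SR}(h')\le\mathsf{AR}_\varepsilon(h)+\alpha .$$
*For fixed $\varepsilon,\alpha,p$, the number of pixels is $O(d^{2/p})$ if $p<\infty$. If $p=\infty$, the choice $q=1+\log d$ gives $O((\log d)^{J-1})$.*

The proof is given in Section A.5.

Now let $h$ be the Bayes classifier. If its boundary risk vanishes, then this many pixels predict the label to within $\alpha+o(1)$ of the Bayes risk, however large $k$ is. The power $d^{2/p}$ also appears in the sufficient condition of Javanmard and Mehrabi. For $W^{\mathsf T}W=(d/k)I$ and a fixed radius, their condition reads $k=o(d^{2/p})$.

## 4 Conclusion

Under $\ell_\infty$ attacks of a fixed radius, every smooth generator has effective dimension $O(\log d)$. The optimal tradeoff between the two accuracies can therefore be learned, up to fixed tolerances, from polylogarithmically many labels and quasi-polynomially many unlabeled examples. Two problems remain open. One is the gap between the exponents $\log^2d/\log\log d$ and $\log^3d$ in the total sample size. The other is to identify the generators for which these guarantees can be achieved efficiently.

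## A Proofs of theorems and technical lemmas

### A.1 Proof of Theorem 3.1

Put $F_a=f_a\circ G$. These functions are 1-Lipschitz on $\mathbb R^k$. At almost every $z$, the map $G$ and all the $F_a$ are differentiable, and $|\langle\nabla F_a(z),v\rangle|\le\|DG(z)v\|$ for all $v$. Therefore
$$\mathbb E\max_a\langle\nabla F_a(z),g\rangle^2\le\kappa .\tag{4}$$

The main step shows that the Hermite tensors of the $F_a$ can be compressed to $O(\kappa)$ dimensions in each index. We call a set *$\Delta$-separated* if its pairwise distances exceed $\Delta$.

**Lemma A.1.** *For $j\ge1$ and $\Delta>0$, every $\Delta$-separated subset of $\{T_j(F_a)\}_a$ in Frobenius norm has at most $\exp(C_{j,\Delta}\kappa^j)$ elements.*

*Proof.* Restrict attention to the indices of such a subset. Write $T_a=T_j(F_a)$ and $\ell=j-1$. For $\xi=(\xi_1,\dots,\xi_\ell)\in(\mathbb R^k)^\ell$, define
$$v_a(\xi)=T_a(\xi_1,\dots,\xi_\ell,\cdot)\in\mathbb R^k .$$

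*Step 1: the vectors $v_a(\xi)$ lie near a set of small Gaussian width.* Fix $0<\rho<j^{-1/2}$. With independent uniform signs $\sigma_i$, let
$$D_a(\xi)=\rho^{-\ell}\,\mathbb E_{\sigma,g}\Big[\sigma_1\cdots\sigma_\ell\,\nabla F_a\Big(\rho\sum_{i=1}^\ell\sigma_i\xi_i+\sqrt{1-\ell\rho^2}\,g\Big)\Big].$$
When $\xi$ is standard Gaussian, so is the argument of $\nabla F_a$. Jensen's inequality and (4) give
$$\mathbb E_{\xi,g}\max_a\langle D_a(\xi),g\rangle^2\le\rho^{-2\ell}\kappa .\tag{5}$$

We claim that the error $e_a=v_a-D_a$ satisfies
$$\mathbb E_\xi|e_a(\xi)|^2\le j^{\,j+1}\rho^4 .\tag{6}$$
For $\ell=0$ the error is zero. For $\ell\ge1$, consider the function
$$\xi\mapsto (U_{\rho\sqrt\ell}\nabla F_a)\big((\xi_1+\dots+\xi_\ell)/\sqrt\ell\big).$$
Its Hermite component of total degree $q$ has norm $(\rho\sqrt\ell)^q\|\Pi_q\nabla F_a\|_2$. By Gaussian integration by parts, its component of degree exactly one in each $\xi_i$ is $\rho^\ell v_a(\xi)$.

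Averaging over the signs projects this function orthogonally onto the functions that are odd in every $\xi_i$, and the result is $\rho^\ell D_a$. Apart from $\rho^\ell v_a$, all surviving components have total degree at least $\ell+2$. Since $\mathbb E|\nabla F_a|^2\le1$, we get $\mathbb E|e_a|^2\le\rho^{-2\ell}(\ell\rho^2)^{\ell+2}$. This proves (6).

*Step 2: compressing one index at a time.* Let $\Gamma_1,\dots,\Gamma_j$ be independent $m\times k$ matrices with independent $\mathsf N(0,1/m)$ entries. Put
$$T_a^{(t)}=(\Gamma_1\otimes\dots\otimes\Gamma_t\otimes I\otimes\dots\otimes I)\,T_a .$$
Thus $T_a^{(0)}=T_a$ and $T_a^{(j)}\in\mathbb R^{m^j}$.

For $1\le t\le j$, define a random product measure $\nu_t$ on $(\mathbb R^k)^\ell$. For $i<t$, its $i$-th factor is uniform on the rows of $\sqrt m\,\Gamma_i$. Its other $j-t$ factors are standard Gaussian. The measure $\nu_t$ is independent of $\Gamma_t$, and its expectation is the standard Gaussian measure. Expanding the Frobenius norms and using the symmetry of $T_a$ gives
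$$\|T_a^{(t-1)}-T_b^{(t-1)}\|_F=\|v_a-v_b\|_{L^2(\nu_t)},\qquad\|T_a^{(t)}-T_b^{(t)}\|_F=\|\Gamma_t(v_a-v_b)\|_{L^2(\nu_t)} .\tag{7}$$

Define
$$Z_t(\xi)=\max_{a,b}\Big|\,|\Gamma_t(D_a(\xi)-D_b(\xi))|-|D_a(\xi)-D_b(\xi)|\,\Big| .$$
Applying (G3) for each $\xi$, and then (5), we obtain $\mathbb E\|Z_t\|^2_{L^2(\nu_t)}\le C\rho^{-2\ell}\kappa/m$. At every $\xi$,
$$|v_a-v_b|\le|\Gamma_t(v_a-v_b)|+Z_t+|e_a|+|e_b|+|\Gamma_te_a|+|\Gamma_te_b| .$$
Take $L^2(\nu_t)$ norms, use (7), and sum over $t$. This yields
$$\|T_a-T_b\|_F\le\|T_a^{(j)}-T_b^{(j)}\|_F+R_a+R_b,\tag{8}$$
where
$$R_a=\sum_{t=1}^j\Big(\|Z_t\|_{L^2(\nu_t)}+\|e_a\|_{L^2(\nu_t)}+\|\Gamma_te_a\|_{L^2(\nu_t)}\Big).$$
Since $\mathbb E|\Gamma_tv|^2=|v|^2$ for fixed $v$, inequality (6) implies
$$\mathbb ER_a\le j\Big(C\rho^{-\ell}\sqrt{\kappa/m}+2j^{(j+1)/2}\rho^2\Big).$$
Choose first $\rho$, depending only on $j$ and $\Delta$, and then an integer $m\le C_{j,\Delta}\kappa$, so that $\mathbb ER_a\le\Delta/16$.

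*Step 3: counting.* Call $a$ *good* if $R_a\le\Delta/4$ and $\|T_a^{(j)}\|_F\le2\sqrt{j!}$. By (G1), $\mathbb E\|T_a^{(j)}\|_F^2=\|T_a\|_F^2\le j!$. Markov's inequality shows that each index is good with probability at least $1/2$.

Fix matrices for which at least half of the indices are good. By (8), their compressed tensors are $\Delta/2$-separated. They lie in a ball of radius $2\sqrt{j!}$ in dimension $m^j$. Comparing volumes bounds the total number of indices by $2(1+8\sqrt{j!}/\Delta)^{m^j}$. ∎

We now prove the theorem. If $\delta\ge2$, the Poincaré inequality gives $M\le1$. Otherwise put $J=\lfloor4/\delta^2\rfloor$, and define $\Delta>0$ by $J\Delta^2=\delta^2-4/(J+1)$. For $a\ne b$, (G1) gives
$$\sum_{j=1}^J\|\Pi_j(F_a-F_b)\|_2^2>J\Delta^2 .$$
Hence $\|T_j(F_a)-T_j(F_b)\|_F>\Delta$ for some $j\le J$.

For each $j\le J$, choose a maximal $\Delta/2$-separated subset of $\{T_j(F_a)\}_a$, and assign to $a$ an element within $\Delta/2$ of $T_j(F_a)$. Distinct indices receive distinct $J$-tuples. By Lemma A.1,
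$$\log M\le\sum_{j=1}^JC_{j,\Delta/2}\,\kappa^j\le C_\delta\kappa^J .$$

Finally, consider a smooth latent model. Given $z$, each $\langle\nabla G_i(z),g\rangle$ is a centered Gaussian of variance at most one. Thus $\mathbb E\exp(\|DG(z)g\|_\infty^2/4)\le\sqrt2\,d$. Jensen's inequality gives $\kappa\le1+4\log(\sqrt2\,d)\le8\log d$. ∎

### A.2 Proof of Theorem 3.2

We prove slightly more, in that an approximation of $\mu$ suffices. Define
$$\mathsf D(\nu,\nu')=\sup_u\Big|\int u\,d\nu-\int u\,d\nu'\Big|,$$
where $u$ ranges over the *tests*, meaning the functions that are 1-Lipschitz in $\ell_\infty$ and satisfy $|u|\le1$. Put $b=\varepsilon+\eta$ and $s=\alpha\eta^2/6$. Suppose the learner holds a probability measure $\widehat\mu$, independent of the labeled sample, with
$$\mathsf D(\widehat\mu,\mu)\le s/(8b+4b^2).\tag{9}$$

Let $\mathcal L$ be the class of 1-Lipschitz functions with values in $[-b,b]$. For $f,f'\in\mathcal L$, the function $(f-f')^2/(8b+4b^2)$ is a test. So squared $L^2$ distances in $\mathcal L$ under $\mu$ and under $\widehat\mu$ differ by at most $s$.

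Consider any $\mathcal N\subset\mathcal L$ whose squared pairwise distances under $\widehat\mu$ exceed $2s$. Under $\mu$ they exceed $s$. Group its elements by their $\mu$-means, using intervals of length $\sqrt s/2$. Within a group, differences have variance greater than $3s/4=\alpha\eta^2/8$. Theorem 3.1 gives
$$\log|\mathcal N|\le C_{\varepsilon,\eta,\alpha}(\log d)^{32/(\alpha\eta^2)} .$$
The learner takes a maximal such $\mathcal N$. Every element of $\mathcal L$ is then within squared $L^2(\mu)$ distance $3s$ of $\mathcal N$.

Define
$$L(f)=(1-\lambda)\,\mathbb P(yf(x)\le0)+\lambda\,\mathbb P(yf(x)\le\varepsilon).$$
The learner minimizes the empirical version of $L$ over $\mathcal N$, obtaining $\widehat f$, and outputs $\widehat h=\operatorname{sign}\widehat f$. Suppose $n\ge8\alpha^{-2}\log(40|\mathcal N|)$. By Hoeffding's inequality, with probability at least $0.95$,
$$L(\widehat f)\le\min_{\mathcal N}L+\alpha/2 .$$

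Given any classifier $h$, choose $f\in\mathcal N$ with $\mathbb E(f-f_{h,b})^2\le3s$. Then $\mathbb P(|f-f_{h,b}|\ge\eta)\le\alpha/2$. By (1),
$$L(f)\le(1-\lambda)\mathsf{AR}_\eta(h)+\lambda\mathsf{AR}_{\varepsilon+\eta}(h)+\alpha/2 .$$
By (2), the left side of (3) is at most $L(\widehat f)$. This proves (3). ∎

### A.3 Proof of Theorem 3.3

We say that a Gaussian pair $(z,z')$ has *angle parameter* $\theta\in[0,\pi]$ if $z$ is standard and $z'=z\cos\theta+g\sin\theta$.

**Lemma A.2.** *Let $(z,z')$ have angle parameter $\theta$.*

*(a) If $G$ has $d$ coordinates, each 1-Lipschitz, then $\mathbb E\|G(z)-G(z')\|_\infty\le\theta\sqrt{8\log d}$.*

*(b) In dimension $m\ge4$, the geometric angle satisfies $\mathbb E\,\angle(z,z')\le5\theta$.*

*Proof.* For (a), we use the rotation argument of Maurey and Pisier (Pisier, 1986). Along the path $z_t=z\cos t+g\sin t$, the position and velocity are independent standard Gaussians. Hence $\mathbb E\|DG(z_t)\dot z_t\|_\infty\le\sqrt{8\log d}$. Integrate over $t\in[0,\theta]$.

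For (b), we have $\angle(z,z')\le\pi|z-z'|/|z|$. Apply Cauchy–Schwarz with $\mathbb E|z-z'|^2\le\theta^2m$ and $\mathbb E|z|^{-2}=1/(m-2)$. ∎

**Lemma A.3.** *For $\omega\in(0,1)$ there is a finite set $\mathcal Q$ of probability measures on $\mathbb R^d$, with*
$$\log|\mathcal Q|\le\exp(C_\omega\log^3d),$$
*such that the feature law of every smooth latent model is within $9\omega$ of $\mathcal Q$ in the distance $\mathsf D$.*

*Proof. Step 1: clipping.* Gaussian concentration gives $\mathbb E\|x\|_\infty\le d+\sqrt{2\log 2d}\le2d$. Clip each pixel to $[-B,B]$, where $B=2d/\omega$. This preserves the Lipschitz bounds and changes the law by at most $2\omega$ in $\mathsf D$. From now on, $G$ denotes the clipped generator.

*Step 2: reducing the latent dimension.* Partition $[-B,B]^d$ into $Q=\lceil2B/\omega\rceil^d$ cubes of side at most $\omega$. Let
$$m=\lceil256\,\omega^{-4}\log^2Q\rceil\le C_\omega d^3 .$$
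For a $k\times m$ matrix $\Gamma$ of independent standard Gaussians, define
$$H(u)=G(\Gamma u/|u|),\qquad u\sim\mathsf N(0,I_m).$$
For a cube $K$, let $p_K=\mathbb P(G(z)\in K)$ and $\widehat p_K=\mathbb P(H(u)\in K\mid\Gamma)$. Then $\mathbb E\widehat p_K=p_K$.

Let $u'$ be an independent copy of $u$, and put $r=\cos\angle(u,u')$. Given $u$ and $u'$, the vectors $\Gamma u/|u|$ and $\Gamma u'/|u'|$ are $r$-correlated standard Gaussians. If $p_K\ge Q^{-2}$, then (G2) gives
$$\mathbb E\widehat p_K^{\,2}\le\mathbb E\,p_K^{2/(1+|r|)}\le p_K^2\,\mathbb E\,Q^{4|r|}.$$
A coordinate of a uniform unit vector satisfies $\mathbb Er^2=1/m$ and $\mathbb Ee^{tr}\le e^{t^2/(2m)}$. By Cauchy–Schwarz, for $0\le t\le\sqrt m$,
$$\mathbb Ee^{t|r|}-1\le t\,\mathbb E|r|e^{t|r|}\le4t/\sqrt m .$$
Taking $t=4\log Q$ gives $\operatorname{Var}\widehat p_K\le\omega^2p_K^2$ for these cubes. The other cubes have total mass at most $1/Q\le\omega$. Therefore $\mathbb E\sum_K|\widehat p_K-p_K|\le3\omega$.

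Moving mass to the centers of the cubes costs at most $\omega/2$ for each measure. So the expected $\mathsf D$-distance between the law of $H(u)$ given $\Gamma$ and the law of $G(z)$ is at most $4\omega$.

*Step 3: smoothing.* Now let $(u,u')$ have angle parameter $\theta=\omega/(5\sqrt{8\log d})$. Apply Lemma A.2(a) conditionally on $u,u'$, and then Lemma A.2(b). Together with Jensen's inequality, this gives
$$\mathbb E_\Gamma\mathbb E_u\|H(u)-U_{\cos\theta}H(u)\|_\infty\le\mathbb E\|H(u)-H(u')\|_\infty\le\omega .$$
We may thus fix $\Gamma$ so that the law of $U_{\cos\theta}H(u)$ is within $5\omega$ of the law of $G(z)$.

*Step 4: passing to polynomials.* Let
$$J=\lceil2\theta^{-2}\log(Bd/\omega)\rceil\le C_\omega\log^2d,\qquad P=\Pi_{\le J}U_{\cos\theta}H .$$
Each coordinate of $U_{\cos\theta}H-P$ has $L^2$ norm at most $B\cos^J\theta\le\omega/d$. So this truncation changes the law by at most $\omega$.

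The map $P$ lies in the $L^2$ ball of radius $B\sqrt d$ in a space of dimension at most $d(m+1)^J\le\exp(C_\omega\log^3d)$. This space does not depend on $G$ or $k$. Take an $\omega$-net of the ball, and let $\mathcal Q$ consist of the laws of its elements. The volume bound gives the stated size. The total error is at most $2\omega+5\omega+\omega+\omega$. ∎

To prove the theorem, choose for each pair $\nu,\nu'\in\mathcal Q$ a test that attains $\mathsf D(\nu,\nu')$ to within $\omega$. Define the *score* of $\nu\in\mathcal Q$ as the largest discrepancy, over all these tests, between the $\nu$-mean and the mean on the unlabeled sample. Let $\widehat\mu$ minimize the score.

Suppose $N\ge C\omega^{-2}\log(2|\mathcal Q|)$. With probability at least $0.95$, all the sample means are within $\omega$ of the $\mu$-means. Let $\nu^*\in\mathcal Q$ be within $9\omega$ of $\mu$. Its score is at most $10\omega$, and hence so is the score of $\widehat\mu$. It follows that $\mathsf D(\widehat\mu,\nu^*)\le21\omega$ and $\mathsf D(\widehat\mu,\mu)\le30\omega$.

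Choose $\omega=\omega(\varepsilon,\eta,\alpha)$ so that (9) holds, and apply Section A.2. ∎

### A.4 Proof of Proposition 3.4

Both parts use the random polynomial $P(\vartheta)=\langle A,\vartheta^{\otimes j}\rangle$ on the sphere $S^{k-1}$, where the tensor $A$ has independent standard Gaussian entries. Its covariance is $\langle\vartheta,\vartheta'\rangle^j$.

**Lemma A.4.** *Let $\vartheta_0,\dots,\vartheta_n$ be independent uniform points of $S^{k-1}$. Given these points, consider the total variation distance between the law of $(P(\vartheta_i))_{i=0}^n$ and $\mathsf N(0,I_{n+1})$. Its expectation is at most $2(n+1)(2j/k)^{j/2}$.*

*Proof.* Write the conditional covariance as $I+E$. If $\|E\|_F\le1/2$, the relative entropy is at most $\|E\|_F^2/2$, and Pinsker's inequality bounds the distance by $\|E\|_F/2$. So the distance is always at most $2\|E\|_F$. The diagonal of $E$ is zero, and each other entry has second moment
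$$\mathbb E\langle\vartheta_0,\vartheta_1\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{k+2i}\le(2j/k)^j .$$
The claim follows by Jensen's inequality. ∎

**Part (a).** Let $k=\lfloor\log_5d\rfloor$. Choose $W$ whose rows form a $1/2$-net of $S^{k-1}$, with repetitions if needed. Then $|v|/2\le\|Wv\|_\infty\le|v|$. Set
$$j=\lfloor(800\varepsilon)^{-2}\rfloor,\qquad x=Wz,\qquad y=Y(z)=\operatorname{sign}P(z/|z|).$$

We first construct a robust classifier. Two fixed points at angle $\psi$ receive different labels with probability
$$\frac{\arccos(\cos^j\psi)}\pi\le\frac12\sqrt{2(1-\cos^j\psi)}\le\frac{\sqrt j\,\psi}2 .$$
Put $\theta=8\varepsilon$ and $F=U_{\cos\theta}Y$. Lemma A.2(b) gives $\mathbb E_A\mathbb E_z|F-Y|\le5\sqrt j\,\theta$. Gaussian integration by parts gives $|\nabla F|\le\cot\theta\le1/\theta$.

By McShane's extension theorem, $F(z)=f(Wz)$ for some $f$ that is $(2/\theta)$-Lipschitz in $\ell_\infty$. An attack of radius $2\varepsilon$ changes $f$ by at most $1/2$. Hence
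$$\mathbb E_A\,\mathsf{AR}_{2\varepsilon}(\operatorname{sign}f)\le\mathbb P(|F-Y|\ge1/2)\le80\varepsilon\sqrt j\le0.1 .$$

Now suppose $n\le(\log d)^{j/3}$. By Lemma A.4, the joint law of the training and test examples is within $o(1)$ in total variation of the law with independent uniform labels. Every learner therefore has $\mathbb E_A\mathbb E\,\mathsf{SR}(\widehat h)\ge1/2-o(1)$. Some $A$ gives the claimed gap.

**Part (b).** Let $k=\lfloor d^{1/4}\rfloor$ and $j=\lfloor c_0\log d/\log\log d\rfloor$, where $c_0$ is a small constant.

*A gradient bound.* With probability at least $1-3e^{-k}$, the spherical gradient of $P$ has norm at most $C_1\sqrt{jk\log j}$ everywhere. To see this, let $\|A\|$ be the norm of $A$ as a multilinear form. A $1/(2j)$-net in each index and a union bound give $\|A\|\le4\sqrt{jk\log5j}$, except with probability $2e^{-k}$.

For unit vectors $\vartheta,v$, the Gaussian variable
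$$\langle\nabla P(\vartheta),\,v-\langle\vartheta,v\rangle\vartheta\rangle$$
has variance at most $j$. It changes by at most $4\|A\|$ when $\vartheta$ and $v$ each move by $j^{-2}$. A union bound over a net of at most $(3j^2)^{2k}$ pairs proves the gradient bound.

*The model.* Put $\Lambda=2C_1\sqrt{j\log j}$. For small $c_0$ we have $\Lambda^2\le\frac12\log d$, so a standard Gaussian exceeds $\Lambda$ with probability at least $d^{-1/2}$ when $d$ is large.

Take $2d$ independent copies $P_i^\pm$ of $P$, and let $q_i^\pm$ be $P_i^\pm/\Lambda$ clipped to $[-1,1]$. For a standard Gaussian $(z_0,z)\in\mathbb R\times\mathbb R^k$, define
$$y=\operatorname{sign}z_0,\qquad a=\min\big\{1,\ |z_0|,\ (|z|-\sqrt k/2)_+\big\},\qquad x_i=\tfrac12\,a\,q_i^y(z/|z|).$$
With probability $1-o(1)$, all $2d$ polynomials satisfy the gradient bound. In that case $z\mapsto q_i^\pm(z/|z|)$ is locally 1-Lipschitz where $|z|>\sqrt k/2$. Each $x_i$ is then continuous, vanishes where $a=0$, and is locally 1-Lipschitz where $a>0$. So we have a smooth latent model.

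*A robust classifier exists.* Fix $\vartheta$ and $y$, and condition on $q^{-y}$. For a fixed $\vartheta'$, the events
$$q_i^y(\vartheta)=-\operatorname{sign}q_i^{-y}(\vartheta'),\qquad 1\le i\le d,$$
are independent, and each has probability at least $d^{-1/2}$. All of them fail with probability at most $e^{-\sqrt d}$.

Take a union bound over a $1/d$-net of at most $(3d)^k$ points $\vartheta'$, and use the gradient bound. With probability $1-o(1)$, every $\vartheta'\in S^{k-1}$ has a coordinate $i$ with
$$|q_i^y(\vartheta)|=1,\qquad q_i^y(\vartheta)\,q_i^{-y}(\vartheta')\le\sqrt k/d .$$
The feature $x$ is then at $\ell_\infty$ distance at least $a/2-o(1)$ from every feature of the opposite class. This distance exceeds $2/50$ when $a\ge0.1$, and $\mathbb P(a<0.1)\le0.08+o(1)$. So the rule that predicts the nearer class has expected adversarial risk at most $0.08+o(1)$ at radius $1/50$.

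*No learner succeeds.* Suppose $n\le k^{j/4}$, and apply Lemma A.4 to each of the $2d$ polynomials. Their values at the training and test points can be replaced by independent standard Gaussians, at a total variation cost of
$$4d(n+1)(2j/k)^{j/2}=o(1).$$
After this replacement, the test label is independent of the training sample and the test feature. The learner's expected standard risk is therefore at least $1/2-o(1)$.

Conditioning on the gradient bounds changes both expectations by $o(1)$. So some smooth latent model gives the claimed gap. Finally, $k^{j/4}\ge\exp(c\log^2d/\log\log d)$. ∎

### A.5 Proof of Theorem 3.5

Let $F(z)=f_{h,\varepsilon}(\varphi(Wz))$. Almost everywhere, and for all $v$,
$$|\langle\nabla F,v\rangle|\le\|Wv\|_p\le\min\{|v|,\ \|Wv\|_q\}.$$
The rows $w_i$ of $W$ satisfy $|w_i|\le1$. Put
$$\Psi=\nabla\Pi_{\le J}F=\Pi_{\le J-1}\nabla F,\qquad B=d^{1/q}(q-1)^{(J-1)/2}.$$

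For a set $S$ of pixels, let $R_S$ be the orthogonal projection onto $\{w_i:i\in S\}^\perp$, and let $\tau_S=\mathbb E|R_S\Psi|^2$. The field $R_S\Psi$ has degree at most $J-1$. By orthogonality and (G2),
$$\tau_S=\mathbb E\langle\nabla F,R_S\Psi\rangle\le\mathbb E\|WR_S\Psi\|_q\le B\max_i\big(\mathbb E\langle R_Sw_i,\Psi\rangle^2\big)^{1/2}.$$

If $\tau_S>0$, add a maximizing pixel $i$ to $S$. This lowers $\tau_S$ by
$$\frac{\mathbb E\langle R_Sw_i,\Psi\rangle^2}{|R_Sw_i|^2}\ge\frac{\tau_S^2}{B^2},$$
so $1/\tau_S$ increases by at least $1/B^2$. After at most $\lceil JB^2\rceil$ steps, we have $\tau_S\le1/J$.

Let $\bar F=\mathbb E[F\mid\langle w_i,z\rangle,\ i\in S]$. Since $\varphi$ is injective, $\bar F$ is a function of the pixels in $S$. This conditional expectation commutes with every $\Pi_j$. Apply the Poincaré inequality to $\Pi_{\le J}F$ along the range of $R_S$, and apply (G1) to the remainder. We obtain
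$$\mathbb E(F-\bar F)^2\le\tau_S+\frac1{J+1}\le\frac2J\le\alpha\varepsilon^2 .$$
Take $h'=\operatorname{sign}\bar F$. By (1) and Chebyshev's inequality,
$$\mathsf{SR}(h')\le\mathbb P(yF<\varepsilon)+\mathbb P(|F-\bar F|\ge\varepsilon)\le\mathsf{AR}_\varepsilon(h)+\alpha .$$
This completes the proof. ∎
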